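# Limits of checking the power spiked model in high-dimensional settings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask when the power spiked model can be checked from n observations, assuming only mean zero and bounded fourth moments of the standardized principal component scores. Let τ₁ be the trace of the noise covariance divided by the smallest of a fixed number of spikes. For every integer index k ≥ 2, we show that the model can be checked when τ₁/n → 0. When τ₁/n may diverge and the dimension d is large enough, no test improves on guessing in the worst case. In terms of d alone, the whole model can be checked if and only if $d^{1-1/k}=O(n)$. We next consider populations of index two, whose spikes can be estimated however slowly n grows. At every such Gaussian population, index k can be checked if and only if $\tau_1=o(n^{2-2/k})$, and uniformly valid confidence intervals can shrink to the spikes if and only if $\tau_1=o(n^2)$. Finally, for $d\le n^2$, we show that the minimax relative error for $\mathrm{tr}(\Sigma^2)$ is of order $n^{-1/2}+(d/n^2)^{1/3}$ and is attained by the cross-data-matrix estimator.

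*Keywords:* Cross-data-matrix methodology; HDLSS; Honest confidence interval; Minimax lower bound; Schatten norm.

## 1. Introduction

Principal component analysis of high-dimension, low-sample-size (HDLSS) data relies on a model in which a few eigenvalues dominate the others. Jung and Marron [8] studied the conventional estimators in such models. Yata and Aoshima [17, 18] removed the leading bias by the cross-data-matrix (CDM) and noise-reduction methodologies, and Nakayama [14] recently gave high-probability bounds for both under sub-Gaussian assumptions.

Yata and Aoshima [19] introduced the power spiked model, in which the spikes dominate a Schatten norm of the noise. Their Theorem 5.1 treats index two. It shows that the CDM estimator is consistent however slowly the sample size grows, with no independence assumption on the principal component (PC) scores. They also proposed checking the model from the data (Remark 2 and Proposition 5.1 of [19]) and applied the check to microarray data. The check is likewise free of the dimension. However, it is justified only under a factor model of the type used by Bai and Saranadasa [3] and Chen and Qin [7], whose fourth moments imitate independence.

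We show that this difference cannot be removed. Without the factor model, checking index two at a Gaussian population requires exactly the sample size condition that the two methodologies were designed to avoid. Weaker conclusions can be checked with fewer observations, and we determine how many.

The closest quantitative results concern $\mathrm{tr}(\Sigma^k)$. For linear images of independent coordinates, Kong and Valiant [10], building on Li et al. [13], showed that its sample complexity is of order $d^{1-2/k}$. For power sums of a discrete distribution on d points, Acharya et al. [1] obtained $d^{1-1/k}$. Our upper bounds must allow arbitrary dependence and unknown spikes of arbitrarily different sizes. Our lower bounds must respect a fourth-moment bound that discrete distributions need not satisfy.

The lower bounds use two known devices. One is moment matching, as in Raskhodnikova et al. [15] and Valiant [16]. The other replaces a population by a sample of about $n^2$ points from it, as Barber [5] and Lee and Barber [12] did in distribution-free regression.

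Suppose that $x_1,\dots,x_n$ are i.i.d. from a law P on $\mathbb R^d$ with mean zero and positive definite covariance $\Sigma=\sum_s\lambda_sh_sh_s^T$, where $\lambda_1\ge\dots\ge\lambda_d$. The standardized PC scores of $x\sim P$ are $z_s=h_s^Tx/\lambda_s^{1/2}$. We fix $M>3$ and make the standing assumption of [19]:

**(A)** $E(z_s^4)\le M$ for all s, for some orthonormal eigenbasis $h_1,\dots,h_d$.

Let $\mathcal P$ be the class of these laws. Limits are taken as $n\to\infty$, with d and P depending on n. For a possibly random $\zeta\ge0$, we write $\xi=O_p(\zeta)$ if $\lim_{L\to\infty}\limsup_n\Pr(|\xi|>L\zeta)=0$. A statement of this kind that holds along every sequence in a class holds uniformly over that class.

In Section 2, we formulate the checking problem. In Section 3, we treat the whole model of index k. In Section 4, we give necessary and sufficient conditions at individual Gaussian populations, for tests and for confidence intervals. In Section 5, we consider the estimation of $\mathrm{tr}(\Sigma^2)$. All proofs are in Appendix A.

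## 2. The checking problem

Fix an integer $m\ge1$ with $m<d$. Let $\Sigma_{(2)}=\sum_{s>m}\lambda_sh_sh_s^T$ and $\Sigma_{(1)}=\Sigma-\Sigma_{(2)}$. We write $s_j(\cdot)$ for the j-th largest singular value, $\|\cdot\|_k$ for the Schatten norm (the $\ell_k$ norm for vectors), and $\|\cdot\|$ for the operator or Euclidean norm. Let

$$\tau_k=\tau_k(P)=\|\Sigma_{(2)}\|_k/\lambda_m,\qquad 1\le k\le\infty .$$

The power spiked model of index k is the condition $\tau_k\to0$. Two conditions of [19], taken for the m-th eigenvalue, read as follows:

**(B-i)** $\tau_2\to0$;  **(C-ii)** $\tau_1/n\to0$.

Under (B-i) the CDM estimator is consistent. Condition (C-ii) makes the bias term $\mathrm{tr}(\Sigma_{(2)})/n$ of the conventional estimator negligible.

A check is a test ψ, where $\psi=1$ declares that the model holds. It should rarely do so when the model fails, and should usually do so on a given family $\mathcal A\subset\mathcal P$. Define

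$$\mathcal R_k(\eta,\mathcal A)=\inf_\psi\Big\{\sup_{P\in\mathcal P:\ \tau_k\ge\eta}\Pr(\psi=1)+\sup_{P\in\mathcal A}\Pr(\psi=0)\Big\}.$$

We call index k *checkable on* $\mathcal A$ if $\mathcal R_k(\eta,\mathcal A)\to0$ for every $\eta\in(0,1)$. We call it *completely uncheckable on* $\mathcal A$ if $\mathcal R_k(\eta,\mathcal A)\to1$ for every such η. For positive sequences $a_n\to0$ and $t_n$, let

$$\mathcal A_l(a,t)=\{P\in\mathcal P:\ \tau_l\le a_n,\ \tau_1\le t_n\}.$$

Both of our statistics use a cutoff. Let $\varepsilon_0=1/\{4M(m+1)^2\}$. The *cutoff* of a function $\varphi\ge0$ on a block of q observations is the $\lceil(1-\varepsilon_0/4)q\rceil$-th smallest value of φ on that block. A statistic with zero denominator is set to ∞.

## 3. Checks over the whole model of index k

In this section, $k\ge2$ is a fixed integer.

### 3.1. A lower bound

**Theorem 3.1.** *Assume that $t_n/n\to\infty$ and $d^{1-1/k}/n\to\infty$. Then there is a sequence $a_n\to0$ such that index k is completely uncheckable on $\mathcal A_k(a,t)$.*

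A condition on d is needed because $\tau_1\le d^{1-1/k}\tau_k$.

### 3.2. A check under (C-ii)

Take three disjoint blocks of size $q=\lfloor n/3\rfloor$.

1. On the first block, let $w(Q)=\sup_{\|v\|\le1}q^{-1}\sum_i|v^TQx_i|$ for orthogonal projections Q. Let $\hat w$ be its minimum over rank $d-m+1$, and let $\hat Q$ be a measurable minimizer over rank $d-m$.
2. Let b be the cutoff of $\varphi(x)=\|\hat Qx\|^2$ on the second block.
3. On the third block, put $y_i=\hat Qx_i1\{\varphi(x_i)\le b\}$. Let $\hat C_k$ be the average of $(y_{i_1}^Ty_{i_2})(y_{i_2}^Ty_{i_3})\cdots(y_{i_k}^Ty_{i_1})$ over distinct indices. This is the cycle statistic of [10, 13].

Define $T_k=(|\hat C_k|^{1/k}+b/n)/\hat w^2$.

**Theorem 3.2.** *Along every sequence in $\mathcal P$, it holds that*

$$\min\{1,\ \tau_k+\tau_1/n\}=O_p(T_k)\quad\text{and}\quad T_k=O_p(\tau_k+\tau_1/n).$$

*Hence index k is checkable on $\mathcal A_k(a,t)$ whenever $t_n/n\to0$.*

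Thus $T_k=o_p(1)$ if and only if both the model and (C-ii) hold. No condition on $\lambda_1/\lambda_m$ or on gaps between the spikes is required.

**Corollary 3.1.** *Index k is checkable on $\{P\in\mathcal P:\tau_k\le a_n\}$ for every $a_n\to0$ if and only if $d^{1-1/k}=O(n)$.*

**Remark 1.** The threshold $t_n\asymp n$ is the same for all k. Corollary 4.1 treats the boundary itself for $k=2$. We do not treat it for $k\ge3$, and we do not claim that Step 1 can be computed efficiently.

## 4. Checks in case of (B-i)

In this section, $k\in[2,\infty]$ is fixed and need not be an integer. We ask what can be certified when the population satisfies (B-i).

### 4.1. A lower bound at every Gaussian population

**Theorem 4.1.** *Let $P=N_d(0,\Sigma)$ satisfy (B-i). If $\limsup\tau_1/n^{2-2/k}>0$, then index k is not checkable on $\{P\}$. If $\tau_1/n^{2-2/k}\to\infty$, it is completely uncheckable on $\{P\}$.*

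**Remark 2.** The test in Theorem 4.1 may depend on Σ. For $k=2$ and $\tau_1/n\to\infty$, any statistic that is $o_p(1)$ under P is also $o_p(1)$ along some sequence in $\mathcal P$ with $\tau_2\ge1/2$. Hence the factor model in Proposition 5.1 of [19] cannot be replaced by (A), even if the statistic is changed.

### 4.2. A check based on the cross-data-matrix methodology

Take five disjoint $d\times q$ blocks $X_1,\dots,X_5$ with $q=\lfloor n/5\rfloor$, and a sequence $K\to\infty$.

1. Let Δ be the diagonal matrix of the first m singular values of $X_1^TX_2/q$. Let $A_1,A_2$ contain the corresponding left and right singular vectors. Put $U=q^{-1/2}X_1A_1$, $V=q^{-1/2}X_2A_2$ and
$$\Pi=V\Delta^{-1}U^T,\qquad f(x)=\Delta^{-1}U^Tx .$$
If Δ is singular, put $\Pi=0$ and $f=0$. Since $U^TV=\Delta$, we have $\Pi^2=\Pi$.
2. Let b be the cutoff of $\varphi(x)=\max\{\|(I-\Pi)x\|^2,\|(I-\Pi)^Tx\|^2\}$ on $X_3$.
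3. Let $\hat\rho=\|X_4^T(I-\Pi)X_5\|_2/q$ and $S=X_4^TX_5/q$. For $i=4,5$, let $F_i$ have columns $q^{-1/2}f(x)1\{\|f(x)\|\le K\}$, where x runs through $X_i$. Put
$$\tilde\lambda_j=s_j(S),\qquad \ell_j=\frac{s_j(F_4SF_5^T)}{\max\{1,\|F_4\|\|F_5\|\}}\quad(j\le m).$$

Here $\tilde\lambda_j$ is the CDM estimator from the last two blocks, and $\ell_j\le\tilde\lambda_j$. The truncation in $\ell_j$ prevents a few large inner products from being mistaken for a spike. Define

$$T_k'=K^2\big(\hat\rho+b/n^{2-2/k}\big)/\ell_m .$$

**Theorem 4.2.** *Along every sequence in $\mathcal P$, it holds that $\min\{1,\tau_k\}=O_p(T'_k)$. Under (B-i), it also holds that*

$$T'_k=O_p\{K^2(\tau_2+\tau_1/n^{2-2/k})\}.$$

*Hence index k is checkable on $\mathcal A_2(a,t)$ whenever $t_n=o(n^{2-2/k})$.*

**Corollary 4.1.** *Let $P=N_d(0,\Sigma)$ satisfy (B-i). Then index k is checkable on $\{P\}$ if and only if*

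$$\frac{\mathrm{tr}(\Sigma_{(2)})}{n^{2-2/k}\lambda_m}\to0 .$$

*In particular, (B-i) itself is checkable on $\{P\}$ if and only if (C-ii) holds.*

### 4.3. Confidence intervals for the spikes

One may wish to certify only the eigenvalue estimates. This needs fewer observations, but the requirement still depends on the dimension.

**Theorem 4.3.** *(i) Assume that $t_n=o(n^2)$. Then there are random intervals $I_1,\dots,I_m$ such that*

$$\inf_{P\in\mathcal P}\Pr(\lambda_j\in I_j\text{ for all }j\le m)\to1,$$

*and both endpoints of $I_j$ are $\lambda_j\{1+o_p(1)\}$ uniformly on $\mathcal A_2(a,t)$.*

*(ii) Let $P=N_d(0,\Sigma)$ satisfy (B-i) and $\limsup\tau_1/n^2>0$. Let u be any statistic with $\liminf_n\inf_{\mathcal P}\Pr(\lambda_m\le u)>0$. Then $u/\lambda_m$ does not converge to one in probability under P.*

**Remark 3.** The exponent two has a simple explanation. With n observations, P cannot be reliably distinguished from a smoothed empirical distribution of $n^2$ draws from P. The eigenvalues of that distribution carry the bias found in Theorem 3.1 of [19], with $n^2$ in place of n. Part (i) shows that there is no worse obstruction.

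Table 1 summarizes the results in a standard case.

**Table 1.** Sample sizes for a Gaussian population with $\lambda_m\asymp d^\alpha$, $1/2<\alpha<1$, and noise eigenvalues bounded away from 0 and ∞. The last three conditions are necessary and sufficient when validity over $\mathcal P$ is required.

| Task | Condition |
|---|---|
| Consistent estimation of the spikes [19] | $n\to\infty$ |
| Confidence intervals that shrink to the spikes | $n/d^{(1-\alpha)/2}\to\infty$ |
| Checking index $k<\infty$ | $n/d^{(1-\alpha)k/(2k-2)}\to\infty$ |
| Checking (B-i) | $n/d^{1-\alpha}\to\infty$ |

## 5. Estimation of tr(Σ²)

The other application in Section 5.2 of [19] is the unbiased estimator of $\mathrm{tr}(\Sigma^2)$ due to Aoshima and Yata [2]. It is the average, W, of $(x_i^Tx_j)^2$ over i in one half of the sample and j in the other. Under the factor model it is ratio-consistent for every d. Under (A) alone, we have the following result.

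**Theorem 5.1.** *Assume that $d\le n^2$, and let $r_n=n^{-1/2}+(d/n^2)^{1/3}$. Along every sequence in $\mathcal P$, it holds that*

$$\frac{W}{\mathrm{tr}(\Sigma^2)}-1=O_p\Big[n^{-1/2}+\Big\{\frac{\mathrm{tr}(\Sigma)^2}{n^2\,\mathrm{tr}(\Sigma^2)}\Big\}^{1/3}\Big]=O_p(r_n).$$

*Conversely, there is $c=c(M)>0$ such that every estimator $\widehat W$ satisfies*

$$\sup_{P\in\mathcal P}\Pr\big(|\widehat W/\mathrm{tr}(\Sigma^2)-1|\ge cr_n\big)\ge1/4 .$$

Thus W is rate-optimal, and the root-n rate is uniformly attainable exactly when $d=O(n^{1/2})$.

**Remark 4.** The laws constructed for Theorems 3.1 and 5.1 have repeated eigenvalues, but this is inessential. Add an independent Gaussian vector with a very small covariance that is diagonal in the chosen eigenbasis. This can make all eigenvalues simple, and it preserves (A). The laws already have a nondegenerate Gaussian component, so the change in total variation can be made arbitrarily small.

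## Appendix A

Throughout, C denotes a constant depending only on k, m and M. Let $H_1=[h_1,\dots,h_m]$, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and $z=z(x)=(z_1,\dots,z_m)^T$. Let $Q_j$ be the projection onto the span of $h_{j+1},\dots,h_d$, so that $x=H_1\Lambda^{1/2}z+Q_mx$.

For a set G, let $\Sigma_G=E\{xx^T1_G(x)\}$. For any matrix B, the operator on $L^2(P)$ with kernel $1_G(x)\,x^TBy\,1_G(y)$ has the same nonzero singular values as $\Sigma_G^{1/2}B\Sigma_G^{1/2}$.

Let b be the cutoff of a function φ determined by earlier blocks, and let $G_0=\{\varphi\le b\}$. Empirical distribution functions converge uniformly over all laws, and at least $\varepsilon_0q/4$ of the observed values are at least b. Hence

$$P(G_0^c)\le\varepsilon_0/2\ \text{ with probability tending to one},\qquad b=O_p\Big(\int\varphi\,dP\Big).\tag{A.1}$$

The lower bounds use three standard facts:

- The two error probabilities of a test sum to at least one minus the total variation (TV) distance between mixtures over the two hypotheses.
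- Fourth cumulants add over independent summands, and (A) holds if each $h_s^Tx$ has fourth cumulant at most $(M-3)\lambda_s^2$.
- The real Fourier basis of $\mathbb R^N$ is orthonormal with squared entries at most $2/N$.

**Lemma 1.** *If $P(G^c)\le\varepsilon_0$ and $\mathrm{rank}(\Pi)\le m$, then for $1\le k\le\infty$,*

$$\|\Sigma_{(2)}\|_k\le(4m+2)\,\|\Sigma_G^{1/2}(I-\Pi)\Sigma_G^{1/2}\|_k .$$

*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma_G$, and let $\bar\mu=\|(\mu_s)_{s>m}\|_k$. By Weyl's inequality, the norm on the right is at least $\bar\mu$.

By Schwarz's inequality, $E(z_s^21_{G^c})\le1/\{2(m+1)\}$. Hence $h_s^T\Sigma_Gh_s\ge\lambda_s/2$ for all s. Also $v^T\Sigma_Gv\ge v^T\Sigma v/2$ on the span of $h_1,\dots,h_{m+1}$, which gives $\lambda_{m+1}\le2\mu_{m+1}\le2\bar\mu$.

The s-th eigenvalue of $Q_m\Sigma_GQ_m$ is at most $\min\{\lambda_{m+1},\mu_s\}$. A Schatten norm dominates the $\ell_k$ norm of the diagonal, so

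$$\|\Sigma_{(2)}\|_k/2\le\|Q_m\Sigma_GQ_m\|_k\le m\lambda_{m+1}+\bar\mu\le(2m+1)\bar\mu.\qquad\square$$

**Lemma 2.** *Let $y_1,\dots,y_q$, $q\ge2k$, be i.i.d. with $\|y_i\|^2\le b$. Let $\Omega=E(y_1y_1^T)$ and $\sigma=\|\Omega\|_k$. Then $E(\hat C_k)=\sigma^k$ and*

$$\mathrm{Var}(\hat C_k)\le C\sum_{j=1}^k(b/q)^j\sigma^{2k-j}.$$

*Proof.* A cycle product equals $\mathrm{tr}(y_{i_1}y_{i_1}^T\cdots y_{i_k}y_{i_k}^T)$, which gives the mean. A fraction at most $Cq^{-j}$ of the pairs of cycles share j indices. By Schwarz's inequality, it therefore suffices to show that the conditional mean of a cycle product, given j of its arguments, has second moment at most $b^j\sigma^{2k-j}$.

After relabelling, this conditional mean is $\prod_{i=1}^jy_i^T\Omega^{a_i-1}y_{i+1}$, where $y_{j+1}=y_1$, $a_i\ge1$ and $\sum a_i=k$. Let $L_a$ be the positive finite-rank operator with kernel $(y^T\Omega^{a-1}y')^2$. By Hölder's inequality for Schatten norms, the second moment is

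$$\mathrm{tr}(L_{a_1}\cdots L_{a_j})\le\prod_i\|L_{a_i}\|_{k/a_i}.$$

It remains to show that $\|L_a\|_{k/a}\le b\sigma^{2a-1}$. Put $v=\Omega^{(a-1)/2}y$, so that $\|v\|^2\le b\sigma^{a-1}$. Let B be the operator with kernel $\|v\|\|v'\|v^Tv'$. Its nonzero eigenvalues are those of $E(\|v\|^2vv^T)\preceq b\sigma^{a-1}\Omega^a$. Thus $\|B\|_{k/a}\le b\sigma^{2a-1}$.

We compare $L_a$ with B by the majorization for Schur products (cf. Bapat and Sunder [4]). Let $D_s$ be multiplication by the s-th coordinate of $v/\|v\|$, taken as a fixed unit vector when $v=0$. Then $L_a=\sum_sD_sBD_s$ and $\sum_sD_s^2=I$. For an orthogonal projection J of rank r, the operator $\sum_sD_sJD_s$ lies between 0 and I and has trace r. Hence $\mathrm{tr}(JL_a)=\mathrm{tr}(B\sum_sD_sJD_s)$ is at most the sum of the first r eigenvalues of B. This weak majorization gives $\|L_a\|_{k/a}\le\|B\|_{k/a}$. □

**Lemma 3.** *Along every sequence in $\mathcal P$, it holds that $\lambda_m=O_p(\hat w^2)$,*

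$$\hat w^2=O_p\{\lambda_m+\mathrm{tr}(\Sigma_{(2)})/n\}\quad\text{and}\quad\mathrm{tr}(\hat Q\Sigma_{(1)}\hat Q)=O_p\{\lambda_{m+1}+\mathrm{tr}(\Sigma_{(2)})/n\}.$$

*Proof.* For i.i.d. vectors $u_i$, symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12] give

$$E\sup_{\|v\|\le1}\Big|q^{-1}\sum_i|v^Tu_i|-E|v^Tu_1|\Big|\le4(E\|u_1\|^2/q)^{1/2}.\tag{A.2}$$

Hence $w(Q_j)^2=O_p(\lambda_{j+1}+\sum_{s>j}\lambda_s/n)$. Taking $j=m-1$ gives the second claim.

For $a\in\mathbb R^m$, we have $E(a^Tz)^4\le m^2M\|a\|^4$, so Hölder's inequality gives $E|a^Tz|\ge\|a\|/(mM^{1/2})$. By (A.2), with probability tending to one,

$$\|a\|\le Cq^{-1}\sum_i|a^Tz(x_i)|\quad\text{for all }a\in\mathbb R^m.\tag{A.3}$$

The range of any projection of rank $d-m+1$ contains a unit vector v in the span of $H_1$. Applying (A.3) to $a=\Lambda^{1/2}H_1^Tv$ gives the first claim. Applying it to $a=\Lambda^{1/2}H_1^T\hat Qv$ for all unit vectors v gives

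$$\|\Lambda^{1/2}H_1^T\hat Q\|\le C\{w(\hat Q)+w(Q_m)\}\le2Cw(Q_m).$$

The third claim follows because $\Sigma_{(1)}$ has rank m. □

**Lemma 4.** *For each $\Gamma>1$ there are finite probability vectors $u^0,u^1$ with positive entries, each taking at most k distinct values, such that their power sums of orders $1,\dots,k-1$ agree and $\|u^1\|_k\le\|u^0\|_k/\Gamma$.*

*Proof.* For an integer $\beta\ge2$, let $\xi_i=\beta^i$ and $\omega_i=\{\xi_i\prod_{j\ne i}(\xi_i-\xi_j)\}^{-1}$, where $1\le i,j\le k$. By Lagrange interpolation, $\sum_i\omega_i\xi_i^l$ equals 0 for $1\le l<k$ and equals 1 for $l=k$. We have $\omega_k>0$. For $i<k$,

$$|\omega_i|\xi_i^k=\prod_{j\ne i}|1-\beta^{j-i}|^{-1}\to0\quad\text{as }\beta\to\infty .$$

The $\omega_i$ are rational. List $\xi_i$ with multiplicity proportional to $|\omega_i|$, in $u^0$ if $\omega_i>0$ and in $u^1$ otherwise. Divide by the common sum and take β large. □

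**Lemma 5.** *Let $p^0,p^1$ be probability vectors of length at most $d-m$, each taking at most k distinct values, whose power sums of orders $1,\dots,k-1$ agree. Draw ν labels from $p^i$ and rename them by a uniformly random injection into $\{1,\dots,d-m\}$. If $\theta=2\nu\max_{i,g}p^i_g\le1$, the two resulting laws are within TV distance*

$$4/\nu+2k\theta+e^2(2\nu)^k(\|p^0\|_k^k+\|p^1\|_k^k).$$

*Proof.* Draw a Poisson$(2\nu)$ number of labels instead. There are fewer than ν with probability at most $2/\nu$. Let $N_l$ be the number of labels seen exactly l times. Given $(N_l)_{l\ge1}$, the renamed sample has the same law in both cases, so it suffices to compare these sequences.

The label counts are independent Poisson variables with means $\theta_g=2\nu p^i_g$. Among the labels with a given value of $\theta_g$, the number seen is binomial with success probability at most θ. A binomial law is within TV distance its success probability of the Poisson law with the same mean [6]. Making this replacement for every value costs at most $k\theta$ in each case.

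After the replacement, the $N_l$ are independent Poisson variables with means $\sum_ge^{-\theta_g}\theta_g^l/l!$. The remaining TV distance is at most the sum over l of the absolute differences of these means. Expand the exponentials. Terms of total degree below k cancel, and the rest contribute at most $\sum_{r\ge k}(2^r/r!)\sum_g\theta_g^r\le e^2\sum_g\theta_g^k$ in each case. □

**Lemma 6.** *Let $P=N_d(0,\Sigma)$ satisfy (B-i) with $\lambda_m=1$, and let $D\ge n^2$ be an integer. There is a random law $P_Y$ such that the mixture of $P_Y^{\otimes n}$ is within TV distance $n^2/(2D)$ of $P^{\otimes n}$, and $P_Y\in\mathcal P$ with probability tending to one. Moreover, for $k\in[2,\infty]$,*

$$\lambda_m(P_Y)=1+\kappa+o_p(1),\qquad\tau_k(P_Y)\ge\frac{\xi}{1+\xi}-o_p(1),$$

*where $\kappa=\{1+o(1)\}\tau_1/D$ and $\xi=\{1+o(1)\}\tau_1/D^{1-1/k}$.*

*Proof.* Let $\delta=\lambda_d/n$. Let $Y=[y_1,\dots,y_D]$ have i.i.d. $N_d(0,\Sigma-\delta I)$ columns. Given Y, let $P_Y$ be the law of $\pm y_J+\delta^{1/2}g$. Here the sign is fair, J is uniform on $\{1,\dots,D\}$, g is standard normal, and the three are independent. The covariance of $P_Y$ is $\delta I+YY^T/D$. Given that the n values of J are distinct, the sample has law $P^{\otimes n}$ after averaging over Y. This gives the TV bound.

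Next, we verify (A). Let h be a unit eigenvector of $YY^T$. If $Y^Th=0$, its score is Gaussian. Otherwise $v=Y^Th/\|Y^Th\|$ is a right singular vector of Y, and the standardized score has fourth moment at most $\max\{3,D\sum_gv_g^4\}$.

The nonzero singular values of Y are almost surely distinct, and the law of Y is invariant under right orthogonal multiplication. Thus each of the at most D vectors v is distributed, up to sign, as $\gamma/\|\gamma\|$ with $\gamma\sim N_D(0,I)$. Apply Markov's inequality to the fourth powers of the centered averages of $\gamma_g^2$ and $\gamma_g^4$. Since $M>3$, this gives $\Pr(D\sum_gv_g^4>M)=O(D^{-2})$. A union bound proves (A).

Finally, write $Y^TY/D=B_1+B_2$, where $B_2=Y^TQ_mY/D$. The matrix $B_1$ has rank m. Its nonzero eigenvalues are $\lambda_j\{1+o_p(1)\}$, since the sample covariance of m standard normal scores tends to $I_m$. Let $\kappa=\sum_{s>m}(\lambda_s-\delta)/D$. Then

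$$E\|B_2-\kappa I_D\|_2^2\le2\tau_2^2\to0 .$$

By the Hoffman–Wielandt inequality, the ordered eigenvalues of $Y^TY/D$ are within $\ell_2$ distance $o_p(1)$ of those of $B_1+\kappa I_D$. Thus $\lambda_m(P_Y)=1+\kappa+o_p(1)$, and the noise part of $P_Y$ has Schatten norm at least $\xi-o_p(1)$, where $\xi=(D-m)^{1/k}\kappa\ge\kappa$. □

The first step of the next proof adapts the truncation used for double Poisson integrals by Kallenberg and Szulga [9].

**Lemma 7.** *Let $x_1,\dots,x_q,y_1,\dots,y_q$ be i.i.d. from P. Let r be a kernel with $|r|\le b$ on $G_0\times G_0$. Suppose that*

$$\Pr\Big\{q^{-2}\sum_{i,j}r(x_i,y_j)^2\le\rho^2\Big\}\ge p$$

*for some $\rho>0$ and $p\in(0,1)$. There are $q_p$ and $C_p$, depending only on p and $\varepsilon_0$, with the following property. If $q\ge q_p$, then for some $G\subset G_0$ with $P(G_0\setminus G)\le\varepsilon_0/2$, the operator with kernel $r1_{G\times G}$ satisfies*

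$$\|r1_{G\times G}\|_k\le C_p(\rho+b/q^{2-2/k}),\qquad 2\le k\le\infty .$$

*Proof.* Let $a=\min\{1,r^2/(q\rho)^2\}$, so that $\Pr\{\sum_{i,j}a(x_i,y_j)\le1\}\ge p$. Put $L=8/p$ and

$$A=\{x:\ qE_ya(x,y)\le L\},\qquad B=\{y:\ qE_xa(x,y)\le L\}.$$

For $x\notin A$, the sum $\sum_ja(x,y_j)$ has mean above L and variance at most its mean. It is therefore at most one with probability at most $4/L=p/2$. Hence $P(A)^q\ge p/2$, so that $P(A^c)\le\log(2/p)/q$. The same holds for B.

Let μ be the mean of $\sum_{i,j}(a1_{A\times B})(x_i,y_j)$. Only terms sharing a row or a column are correlated, so the variance is at most $(1+2L)\mu$. Chebyshev's inequality gives $\mu\le\mu_0:=4(1+2L)/p$.

On $A\times B$, split r into $r_1=r1\{|r|\le q\rho\}$ and $r_2=r-r_1$. Then $\|r_1\|_2^2\le\mu_0\rho^2$. The set $\{r_2\ne0\}$ has measure at most $\mu_0/q^2$.

Obtain G from $G_0\cap A\cap B$ by deleting every point at which the row section or the column section of $\{r_2\ne0\}$ has measure above $8\mu_0/(\varepsilon_0q^2)$. By Markov's inequality, the deleted points have measure at most $\varepsilon_0/4$. Thus $P(G_0\setminus G)\le\varepsilon_0/2$ for large q. On $G\times G$, we have

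$$\|r_2\|_2\le\mu_0^{1/2}b/q,\qquad\|r_2\|_\infty\le8\mu_0b/(\varepsilon_0q^2),$$

where the bound on the operator norm $\|r_2\|_\infty$ is Schur's test. The result follows from $\|r_1\|_k\le\|r_1\|_2$ and $\|r_2\|_k\le\|r_2\|_2^{2/k}\|r_2\|_\infty^{1-2/k}$. □

For the blocks of Section 4.2, write $q^{-1/2}X_i=H_1\Lambda^{1/2}Z_i+Y_i$, where $Y_i=q^{-1/2}Q_mX_i$. By (A), $Z_iZ_i^T=I_m+o_p(1)$. Let

$$\zeta=K^2\{\lambda_{m+1}+\mathrm{tr}(\Sigma_{(2)})/n^2\}.$$

**Lemma 8.** *Along every sequence in $\mathcal P$, it holds for $j\le m$ that*

$$\|\Sigma_{(2)}\|_k+\mathrm{tr}(\Sigma_{(2)})/n^{2-2/k}=O_p(\hat\rho+b/n^{2-2/k}),\tag{A.4}$$

$$\ell_j\le\{1+o_p(1)\}\lambda_j+O_p(\zeta),\qquad\lambda_j\le\{1+o_p(1)\}\tilde\lambda_j+O_p(\zeta).\tag{A.5}$$

*Proof.* Condition on $X_1,X_2,X_3$, and assume the event in (A.1). Since $I-\Pi$ is idempotent, $\Sigma_{G_0}^{1/2}(I-\Pi)\Sigma_{G_0}^{1/2}$ is a product of two matrices with squared Frobenius norms at most b. Lemma 1 with $k=1$ gives $\mathrm{tr}(\Sigma_{(2)})\le Cb$.

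For the same reason, $r(x,y)=x^T(I-\Pi)y$ satisfies $|r|\le b$ on $G_0\times G_0$. Fix $p\in(0,1)$. By Lemmas 1 and 7, for large n and every $\rho>0$,

$$\Pr(\hat\rho\le\rho)\ge p\quad\Longrightarrow\quad\|\Sigma_{(2)}\|_k\le C_p'(\rho+b/n^{2-2/k}).$$

Take $\rho=\|\Sigma_{(2)}\|_k/(2C'_p)-b/n^{2-2/k}$. If $\rho>0$, the right-hand statement is false, so $\Pr(\hat\rho\le\rho)<p$. In either case $\hat\rho\ge\rho$ with probability at least $1-p$. This proves (A.4).

For (A.5), let $g:\mathbb R^d\to\mathbb R^m$ be independent of $X_4,X_5$ with $\|g\|\le K$. Let $F_i(g)$ have columns $q^{-1/2}g(x)$. An entry of $F_4(g)Y_4^TY_5F_5(g)^T$ equals $\bar u^T\bar v$, where $\bar u,\bar v$ are independent sample means of vectors of the form $g_a(x)Q_mx$. We have

$$\|E\bar u\|^2\le K^2\lambda_{m+1},\qquad\mathrm{Cov}(\bar u)\preceq K^2\Sigma_{(2)}/q,$$

and likewise for $\bar v$. Hence

$$E(\bar u^T\bar v)^2\le\|E\bar u\bar u^T\|_2\|E\bar v\bar v^T\|_2\le K^4(\lambda_{m+1}+\|\Sigma_{(2)}\|_2/q)^2\le C\zeta^2,$$

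where we used $\|\Sigma_{(2)}\|_2^2\le\lambda_{m+1}\mathrm{tr}(\Sigma_{(2)})$. Since $S=Z_4^T\Lambda Z_5+Y_4^TY_5$, it follows that

$$s_j\{F_4(g)SF_5(g)^T\}=s_j\{F_4(g)Z_4^T\Lambda Z_5F_5(g)^T\}+O_p(\zeta).\tag{A.6}$$

The singular value on the right is at most $\{1+o_p(1)\}\lambda_j\|F_4(g)\|\|F_5(g)\|$. Taking $g=f1\{\|f\|\le K\}$ gives the first part of (A.5).

Now take $g=z1\{\|z\|\le K\}$. Then $E\|F_i(g)-Z_i\|_2^2\le m^2M/K^2\to0$. The singular value on the right of (A.6) is therefore $\{1+o_p(1)\}\lambda_j$, while the left side is at most $\{1+o_p(1)\}\tilde\lambda_j$. This gives the second part. □

**Lemma 9.** *Under (A) and (B-i), it holds that $\hat\rho=O_p(\|\Sigma_{(2)}\|_2)$ and $b=O_p\{\mathrm{tr}(\Sigma_{(2)})\}$. Moreover, $\ell_j/\lambda_j$ and $\tilde\lambda_j/\lambda_j$ tend to one in probability for $j\le m$.*

*Proof.* Rescale so that $\lambda_m=1$. Then

$$E\|Y_1^TY_2\|_2^2=E\|\Sigma_{(2)}^{1/2}Y_i\|_2^2=\tau_2^2,\qquad E\|Y_i\|_2^2=\tau_1.$$

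In particular, $s_m(\Delta)=1+o_p(1)$. Since $A_1=(Z_1^T\Lambda Z_2+Y_1^TY_2)A_2\Delta^{-1}$, the columns of $A_1$ lie within $o_p(1)$ of the row space of $Z_1$. The analogous statement holds for $A_2$. Thus all singular values of $O_i=Z_iA_i$ are $1+o_p(1)$.

Let $U_0=Y_1A_1O_1^{-1}$ and $V_0=Y_2A_2O_2^{-1}$. Put

$$U'=UO_1^{-1}=H_1\Lambda^{1/2}+U_0,\quad V'=VO_2^{-1}=H_1\Lambda^{1/2}+V_0,\quad\Psi=U'^TV'=\Lambda+U_0^TV_0.$$

Then $\Pi=V'\Psi^{-1}U'^T$ and $f(y)=O_2^{-1}\Psi^{-1}U'^Ty$. The Frobenius norms of $U_0^TV_0$, $\Sigma_{(2)}^{1/2}U_0$ and $\Sigma_{(2)}^{1/2}V_0$ are $O_p(\tau_2)$. Those of $U_0$ and $V_0$ are $O_p(\tau_1^{1/2})$. It follows that $\Psi^{-1}$, $\Lambda\Psi^{-1}$ and $\Psi^{-1}\Lambda$ are $O_p(1)$. Since $\Lambda\succeq I$, we also have $\|V'\Psi^{-1}\|^2=O_p(1+\tau_1)$.

For independent new observations x and y, write $x=U'z(x)+x'$ and $y=V'z(y)+y'$. The vectors $x',y'$ lie in the range of $Q_m$. Given $X_1,X_2$, their covariances are $\Sigma_{(2)}+U_0U_0^T$ and $\Sigma_{(2)}+V_0V_0^T$. Hence $x'^Ty'$, $V_0^Tx'$ and $U_0^Ty'$ have conditional second moments $O_p(\tau_2^2)$. From $(I-\Pi)V'=0$ and $U'^T(I-\Pi)=0$, we obtain

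$$\begin{aligned}x^T(I-\Pi)y&=x'^Ty'-(V_0^Tx')^T\Psi^{-1}U_0^Ty',\\(I-\Pi)y&=y'-V'\Psi^{-1}U_0^Ty',\\f(y)&=O_2^{-1}\{z(y)+\Psi^{-1}U_0^Ty'\}.\end{aligned}$$

The first identity gives $\hat\rho=O_p(\tau_2)$. The second and its analogue for $\Pi^T$ give $\int\varphi\,dP=O_p\{\tau_1+(1+\tau_1)\tau_2^2\}=O_p(\tau_1)$, because $\tau_2^2\le\tau_1$. By (A.1), $b=O_p(\tau_1)$.

The third identity shows that $f-O_2^{-1}z$ is $o_p(1)$ in $L^2(P)$. By (A), this remains true when f is truncated at $K\to\infty$. Thus $\|F_i-O_2^{-1}Z_i\|_2=o_p(1)$ for $i=4,5$, and all singular values of $F_i$ and $F_iZ_i^T$ are $1+o_p(1)$. Since $\|Y_4^TY_5\|=O_p(\tau_2)$, the last two claims follow. □

**Proof of Theorem 3.1.** Fix an integer $\Gamma\ge2$ and take $u^0,u^1$ from Lemma 4. In each vector, group the entries by their value, and let $\pi_*>0$ be the least total mass of a group. Put

$$J=\lceil4/\{(M-3)\pi_*\}\rceil,\qquad t=\Gamma Jn.$$

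Let $p^i$ consist of R copies of $u^i/R$, so that $\|p^i\|_k=R^{1/k-1}\|u^i\|_k$. For large n, choose R with $1\le t\|p^0\|_k\le2$. Then $R\asymp n^{k/(k-1)}=o(d)$ and $t\max_gp^i_g\to0$.

Given an injection ι of the labels into $\{1,\dots,d-m\}$, define a law as follows. The first m coordinates are standard normal. The other coordinates are independent of them and equal

$$(t/J)^{1/2}\sum_{l=1}^J\pm e_{\iota(g_l)}+\gamma/d.$$

Here the $e_s$ are coordinate vectors, the signs are fair, $g_l\sim p^i$, γ is standard normal, and all are independent.

The covariance is diagonal. Its last $d-m$ entries are $tp^i_g+d^{-2}$ or $d^{-2}$, so $\lambda_m=1$ for large n. Hence $\tau_1\le t+1\le t_n$ for large n. Also $\tau_k\ge1$ when $i=0$, and $\tau_k\le2/\Gamma+1/d$ when $i=1$.

To verify (A), consider a group of N labels of probability p each, so that $Np\ge\pi_*$. Use the Fourier basis on the corresponding coordinates. For each basis vector h, the fourth cumulant of $h^Tx$ is at most

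$$J(t/J)^2\,Np\,(2/N)^2=\frac{4(tp)^2}{JNp}\le(M-3)(tp)^2.$$

All remaining scores are Gaussian.

Now choose ι uniformly at random. The sample is generated from $\nu=nJ$ renamed labels by the same mechanism for $i=0$ and $i=1$. Since $\nu\|p^i\|_k\le2/\Gamma$, Lemma 5 bounds the TV distance between the two mixtures by $C\Gamma^{-k}+o(1)$. This holds for each fixed Γ. Letting $\Gamma=\Gamma_n\to\infty$ slowly enough and taking $a_n=2/\Gamma_n+1/d$ completes the proof. □

**Proof of Theorem 3.2.** Let $\sigma=\|\hat Q\Sigma_{G_0}\hat Q\|_k$. By (A.1) and Lemma 1 with $\Pi=I-\hat Q$, with probability tending to one,

$$\|\Sigma_{(2)}\|_k\le C\sigma,\qquad\mathrm{tr}(\Sigma_{(2)})\le C\,\mathrm{tr}(\hat Q\Sigma_{G_0}\hat Q)\le Cb.$$

Conversely, Lemma 3 and (A.1) give

$$\sigma\le\|\Sigma_{(2)}\|_k+\mathrm{tr}(\hat Q\Sigma_{(1)}\hat Q)=O_p\{\lambda_m(\tau_k+\tau_1/n)\},\qquad b=O_p(\lambda_m\tau_1).$$

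Apply Lemma 2 conditionally on the first two blocks. It gives $|\hat C_k|^{1/k}=O_p(\sigma+b/n)$. If $\sigma>Lb/n$ with $L\ge1$, it also gives $\Pr(|\hat C_k|<\sigma^k/2)\le C/L$. Hence $\sigma+b/n=O_p(|\hat C_k|^{1/k}+b/n)$.

Therefore the numerator of $T_k$ and $\lambda_m(\tau_k+\tau_1/n)$ are each $O_p$ of the other. The bounds on $\hat w^2$ in Lemma 3 now give both displayed claims. For the last claim, take $\psi=1\{T_k\le(a_n+t_n/n)^{1/2}\}$. □

**Proof of Corollary 3.1.** If $d^{1-1/k}=O(n)$, apply Theorem 3.2 with $t_n=d^{1-1/k}a_n$. Otherwise, apply Theorem 3.1 along a subsequence on which $d^{1-1/k}/n\to\infty$. □

**Proof of Theorem 4.1.** Suppose that $\tau_1\ge cn^{2-2/k}$ along a subsequence, where $c>0$. Apply Lemma 6 with $D=n^2$. With probability tending to one, $P_Y\in\mathcal P$ and $\tau_k(P_Y)\ge\eta:=c/\{2(1+c)\}$. Conditioning on this event changes the mixture by $o(1)$ in TV. Hence $\mathcal R_k(\eta,\{P\})\ge1/2-o(1)$ along the subsequence.

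If $\tau_1/n^{2-2/k}\to\infty$, let $D/n^2\to\infty$ so slowly that $\xi\to\infty$. Then the TV distance tends to zero and $\tau_k(P_Y)\ge1-o_p(1)$. □

**Proofs of Theorem 4.2 and Corollary 4.1.** By (A.4), $\|\Sigma_{(2)}\|_k+\zeta$ is $O_p$ of the numerator of $T'_k$. By (A.5), $\ell_m=O_p(\lambda_m+\zeta)$. Hence

$$\min\{1,\tau_k\}\le\frac{\|\Sigma_{(2)}\|_k+\zeta}{\lambda_m+\zeta}=O_p(T_k').$$

The bound under (B-i) follows from Lemma 9.

Let $\gamma_n=a_n+t_n/n^{2-2/k}\to0$ and $K=\gamma_n^{-1/4}$. On $\mathcal A_2(a,t)$ we have $T'_k=O_p(\gamma_n^{1/2})$, so both errors of $\psi=1\{T_k'\le\gamma_n^{1/4}\}$ tend to zero. Taking $a_n=\tau_2(P)$ and $t_n=\tau_1(P)$ and using Theorem 4.1 gives the corollary. □

**Proof of Theorem 4.3.** (i) Take $k=\infty$, with $\gamma_n$ and K as in the preceding proof. Let $\mathcal E=\{T'_\infty\le\gamma_n^{1/4}\}$. Put $I_j=[(1-\delta)\ell_j,(1+\delta)\tilde\lambda_j]$ on $\mathcal E$, and $I_j=(0,\infty)$ otherwise.

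By (A.4), $\zeta1_{\mathcal E}=O_p(\gamma_n^{1/4}\ell_m)$ along every sequence in $\mathcal P$. Since $\ell_m\le\ell_j\le\tilde\lambda_j$, (A.5) shows that the coverage probability tends to one uniformly over $\mathcal P$ for each fixed $\delta>0$. The same then holds for some sequence $\delta=\delta_n\to0$. On $\mathcal A_2(a,t)$ we have $\Pr(\mathcal E)\to1$, and Lemma 9 gives the claim about the endpoints.

(ii) Rescale so that $\lambda_m(P)=1$. Let $p>0$ be the lower limit of the coverage, and pass to a subsequence with $\tau_1\ge cn^2$. Apply Lemma 6 with $D=Ln^2$, where $L\ge1/p$ is a fixed integer. Under the mixture, $u\ge1+c/(2L)$ with probability at least $p-o(1)$. Under P, the same event has probability at least $p/2-o(1)$. □

**Proof of Theorem 5.1.** We first prove the upper bound. Rescale so that $\mathrm{tr}(\Sigma^2)=1$, and let $t=\mathrm{tr}(\Sigma)\le d^{1/2}$. By (A), $E\|x\|^4\le Mt^2$ and $E(x^T\Sigma x)^2\le M$.

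For $L>0$, let $G=\{\|x\|^2\le Lt\}$, so that $P(G^c)\le M/L^2$. Let $W_G$ be W with the observations outside G replaced by zero. Then $W\ge W_G$ and

$$E(W-W_G)\le2E(x^T\Sigma x\,1_{G^c})\le2M/L.$$

For independent x and y, we have $E\{(x^Ty)^41_G(x)\}\le Lt\,E(\|y\|^2y^T\Sigma y)\le MLt^2$. Considering pairs of terms with one or two common indices gives

$$\mathrm{Var}(W_G)\le C(1/n+Lt^2/n^2).$$

Since $E(W)=1$, taking $L=(n/t)^{2/3}$ gives the upper bound.

For the lower bound, it suffices to find two mixtures within TV distance $1/2$ whose values of $\mathrm{tr}(\Sigma^2)$ have the required relative separation. The laws $N_d\{0,\mathrm{diag}(\theta,1/d,\dots,1/d)\}$ with $\theta=1$ and $\theta=1+n^{-1/2}$ give the term $n^{-1/2}$, by Pinsker's inequality.

For the other term, let $c_1=16/(M-3)$, and choose $c_0\ge1$ with $c_0^2\ge c_1$ and $c_0^3\ge10c_1^2$. Put

$$N=\lceil c_0(n^2/d)^{1/3}\rceil,\qquad\varepsilon=c_1/N^2\le1,\qquad D=\lfloor d/(5N)\rfloor.$$

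If $D=0$, then $d\le Cn^{1/2}$ and the first term suffices. Otherwise $D\ge d/(10N)$.

Start from a centered Gaussian vector with independent coordinates. The first $2D$ have variance 1, the next $2DN$ have variance 2, the next $DN$ have variance 3, and the rest have variance 1. With probability ε, independently add $\pm(2D/\varepsilon)^{1/2}e_g$ with a fair sign. In the first case, g is uniform on $\{1,\dots,2D\}$. In the second case, g is uniform on a subset of size D, and we mix uniformly over the subset.

The coordinates that can be hit have variance 2 in the first case and 3 in the second. Either way, they lie in an eigenspace of dimension at least $DN$. For a vector h in its Fourier basis, $h^Tx$ has fourth cumulant at most

$$\varepsilon\Big(\frac{2D}{\varepsilon}\cdot\frac2{DN}\Big)^2=\frac{16}{\varepsilon N^2}=M-3.$$

The other scores are Gaussian, so (A) holds.

Given which observations receive the added term, and given that their labels are distinct, the two sample laws agree. The TV distance is therefore at most $n^2\varepsilon^2/(2D)\le5c_1^2/c_0^3\le1/2$. The two values of $\mathrm{tr}(\Sigma^2)$ differ by $2D$ and are both at most $9d$. Their relative separation is at least $1/(45N)\ge(d/n^2)^{1/3}/(90c_0)$. □
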